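\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{prob}{Problem}
\theoremstyle{remark}\newtheorem{rem}{Remark}

\newcommand{\Cbb}{\mathbb C}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\Dbar}{\overline{\mathbb D}}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Uc}{\mathcal U}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Nonexistence of a Solution to a Spectral Estimation Problem with Infinitely Many Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu and Baggio proved by degree theory that a stable autoregressive filter of order $p$ can adjust any bounded and coercive matrix prior to any positive covariance data up to lag $p$. We show that this fails for signals in an infinite-dimensional Hilbert space. For every $p\ge1$ and all separable data (a scalar covariance sequence times a fixed operator), some rational coercive prior admits no solution, however the filter is normalized. For white data, all coercive moving-average priors of order $q$ admit a solution if and only if $q\le p+1$. Georgiou's existence theorem for ARMA$(p,p)$ models also fails in infinite dimension, for every $p\ge3$.
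\end{abstract}

\section{Introduction}

In the approach to spectral estimation of Byrnes, Georgiou, and Lindquist \cite{BGL00}, a prior density $\Psi$ is corrected by a factor of bounded complexity until it agrees with measured covariances. Ferrante, Pavon, and Zorzi \cite{FPZ} proposed a multivariate version. In the case of covariance extension, it asks for a stable matrix polynomial $D$ of degree $p$ such that $D^{-1}\Psi D^{-*}$ has prescribed moments $\Sigma_0,\dots,\Sigma_p$. They found a solution when $\Psi$ is a scalar density times a constant matrix. Zhu and Baggio \cite{ZB} then obtained one for every bounded and coercive $\Psi$, extending Georgiou's theorem on ARMA models with a prescribed moving-average (MA) part \cite{Gthesis}. Later work has treated smoothness of the moment map \cite{Zhu17}, well-posedness for scalar priors \cite{Zhu18a}, bifurcations of a related map \cite{Zhu18b}, and a Riccati-type formulation \cite{CL}. All of it concerns finitely many channels.

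Does the number of channels matter? For the ingredients of the problem it does not. Spectral factorization holds with operator coefficients \cite{Ros,DR}, and so does the maximum entropy extension, which is the case $\Psi=I$ \cite{GKW,BW}. In the scalar theory, moreover, the arguments by topological degree \cite{Gthesis,BLGM} were eventually replaced by convex optimization \cite{BGL98}. One might therefore expect that the finite dimension in \cite{ZB} is needed only for the method of proof. To our knowledge the question has not been raised before.

We show that the theorem itself needs it. We work with \emph{separable} data $\Sigma_k=c_kS$, where the $c_k$ are scalars and $p\ge1$. Let $r\le p$ be the order of the maximum entropy model of $c_0,\dots,c_p$, and put $s=p+1-r$. All priors are bounded and coercive.
\begin{itemize}
\item In any dimension, an MA prior of order at most $s$ admits a solution, unique up to normalization (Theorem~\ref{thm_short}).
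\item In infinite dimension, if $r<p$, some MA prior of order $s+1$ admits no solution (Theorem~\ref{thm_main}). So the order $s$ is sharp for such data.
\item In infinite dimension, for every $r$, some rational prior admits no solution (Theorem~\ref{thm_all}).
\end{itemize}

The counterexamples are pentadiagonal, and the MA ones have a consequence for finite arrays. Their $m$-channel truncations have solutions that are bounded and stable uniformly in $m$. Yet no choice of these solutions has a square-summable off-diagonal decay uniformly in $m$ (Theorem~\ref{thm_sections}).

The construction attaches an infinite chain of channels to a two-channel system. We show that the columns of any solution obey a linear recursion along the chain, and we design the two-channel system to make this recursion unstable. The use of a shift to defeat a finite-dimensional existence theorem goes back to Kakutani \cite{Kak}. The difficulty here is to exclude \emph{all} operator solutions, including those far from the uncoupled one.

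Section~\ref{SecProb} states the problem and converts it into a quadratic equation. Section~\ref{SecShort} solves that equation for short moving averages. Section~\ref{SecNon} contains the counterexamples, and Section~\ref{SecFin} relates them to finitely many channels. Open questions are collected at the end.

\subsection*{List of symbols}
\begin{itemize}
\item $H$, a separable complex Hilbert space. Operators are bounded, and $X\gg0$ means $X\ge\delta I$ for some $\delta>0$.
\item $\Tbb$ and $\Dbar$, the unit circle and the closed unit disk. Our variable $z$ is the delay, written $z^{-1}$ in \cite{ZB}.
\item $\int$, the mean over $\Tbb$. The Fourier coefficient of $F$ at frequency $k$ is $F_k=\int z^{-k}F$.
\item $[F]_{\ge0}$, the part of $F$ with frequencies $k\ge0$, and similarly for other ranges.
\item $F^*$, the pointwise adjoint on $\Tbb$, and $F^{-*}=(F^{-1})^*$.
\end{itemize}

\section{An operator-valued spectral estimation problem}\label{SecProb}

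A \emph{prior} is a norm-continuous operator-valued function $\Psi$ on $\Tbb$ with $\Psi\ge\delta I$ for some $\delta>0$. It is \emph{MA$(q)$} if $\Psi=\sum_{|k|\le q}R_kz^k$. It is \emph{rational} if it is an MA prior divided by a positive scalar trigonometric polynomial. An operator polynomial is \emph{Schur} if it is invertible at every point of $\Dbar$.

\begin{prob}\label{prob}
Given a prior $\Psi$ and operators $\Sigma_0,\dots,\Sigma_p$ on $H$ whose block-Toeplitz matrix is $\gg0$, find a Schur polynomial $D$ of degree at most $p$ such that
\begin{equation}\label{moments}
\int z^{-k}D^{-1}\Psi D^{-*}=\Sigma_k,\quad k=0,\dots,p.
\end{equation}
\end{prob}

By \cite[Cor.~1]{ZB}, a solution always exists if $\dim H<\infty$. There $D(0)$ is also required to be lower triangular with positive diagonal. We impose no normalization, so that nonexistence cannot be blamed on one.

\begin{rem}
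Nor is the stability requirement too strong. Suppose only that $D(0)$ is invertible and that the power series $D^{-1}=\sum h_kz^k$ satisfies $\sum\|h_k^*x\|^2<\infty$ for all $x\in H$, as finite output variance demands. By uniform boundedness, $\|D(z)^{-1}\|\le C(1-|z|)^{-1/2}$ for $|z|<1$. If $D(z_0)$ were not invertible for some $z_0\in\Tbb$, this norm would be at least a constant times $|z-z_0|^{-1}$. Hence $D$ is Schur.
\end{rem}

From now on $p\ge1$ and the data are \emph{separable}: $\Sigma_k=c_kS$, where $S\gg0$ and the Toeplitz matrix of the scalars $c_0,\dots,c_p$ is positive definite. Replacing $D$ by $DS^{1/2}$, we may take $S=I$, and we do so in the lemmas and proofs.

There is a unique scalar Schur polynomial $\varphi$ of degree at most $p$ with $\varphi(0)>0$ and $\int z^{-k}|\varphi|^{-2}=c_k$ for $0\le k\le p$ \cite{GS}. Set
\[
r:=\deg\varphi,\qquad s:=p+1-r,\qquad \theta:=z^{p+1}\bar\varphi/\varphi .
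\]
The function $\theta$ is unimodular on $\Tbb$, extends holomorphically to a neighborhood of $\Dbar$, and has a zero of order exactly $s\ge1$ at the origin. Define $\Tc P:=[\bar\theta P]_{\ge0}$.

Let $\Psi$ be MA$(q)$. We call $(A,X)$ an \emph{admissible pair} for $\Psi$ if $A$ is a Schur polynomial of degree at most $q$ with $A(0)=I$, $X\gg0$ is constant, and
\begin{equation}\label{quad}
AXA^*-BXB^*=\Psi,\qquad B:=\Tc A .
\end{equation}
We always write $K:=A-\theta B$. Then $K(0)=I$, and $\bar\theta K=[\bar\theta A]_{<0}$ has only negative frequencies. Equation \eqref{quad} can be rewritten as
\begin{equation}\label{quad2}
\Psi=AXK^*+\bar\theta KXB^*.
\end{equation}

The next lemma rests on the classical Schur parametrization of covariance extensions \cite{DGK}. It is similar in spirit to the covariance extension equation of \cite{BL97,CL}.

\begin{lemma}\label{lem_red}
For an MA$(q)$ prior, the solutions of Problem~\ref{prob} are exactly the functions $D=\varphi KL$, where $(A,X)$ is admissible and $L$ is invertible with $LL^*=X$.
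\end{lemma}
\begin{proof}
Given $A,X,L$, put $\sigma:=(AL)^{-1}BL$. On $\Tbb$,
\begin{equation}\label{sigma}
I-\sigma\sigma^*=(AL)^{-1}\Psi(AL)^{-*}\gg0,
\end{equation}
so $\|\sigma\|<1$ on $\Dbar$ by the maximum principle. Thus $D=\varphi AL(I-\theta\sigma)$ is holomorphic and invertible on $\Dbar$. Since also $D=z^{p+1}\bar\varphi\,[\bar\theta A]_{<0}L$, it is a polynomial of degree at most $p$. With $Y:=(I-\theta\sigma)^{-1}$, the density $\Phi:=D^{-1}\Psi D^{-*}$ satisfies
\[
|\varphi|^2\Phi=Y(I-\sigma\sigma^*)Y^*=Y+Y^*-I .
\]
As $Y-I=\theta\sigma Y$, this gives
\begin{equation}\label{tail}
\Phi=|\varphi|^{-2}I+z^{p+1}J+(z^{p+1}J)^*
\end{equation}
with $J=\varphi^{-2}\sigma Y$ holomorphic. Hence \eqref{moments} holds.

Conversely, let $D$ be a solution. Then \eqref{tail} holds for some $J$ holomorphic near $\Dbar$. Put $Y:=I+\theta\varphi^2J$. We have $Y+Y^*=I+|\varphi|^2\Phi\ge I$ on $\Tbb$. The inequality $Y+Y^*\ge I$ extends to $\Dbar$ by the Poisson formula, so $Y$ is invertible there. Define $L:=D(0)/\varphi(0)$, $X:=LL^*$, and
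\[
A:=\varphi^{-1}DYL^{-1},\qquad B:=\varphi DJL^{-1}.
\]
Then $K=A-\theta B=\varphi^{-1}DL^{-1}$. The function $\bar\theta K=z^{-p-1}\bar\varphi^{-1}DL^{-1}$ has only negative frequencies, so $B=\Tc A$. Moreover,
\[
AXA^*-BXB^*=|\varphi|^{-2}D(Y+Y^*-I)D^*=\Psi .
\]
Multiplying \eqref{quad2} on the right by $K^{-*}$ yields
\begin{equation}\label{AX}
AX=[\Psi K^{-*}]_{\ge0}.
\end{equation}
So $A$ is a polynomial of degree at most $q$.
\end{proof}

Admissible pairs obey bounds that do not depend on the dimension.

\begin{lemma}\label{lem_bounds}
Let $(A,X)$ be admissible for an MA$(q)$ prior $\Psi$.
\begin{enumerate}[(a)]
\item $\sum_{j\ge0}K_jXK_j^*=R_0$, and $X\ge Z$ for every constant $Z$ with $0\le Z\le\Psi$.
\item Each $A_k$ is a noncommutative polynomial, depending only on $k$ and $q$, in $R_0,\dots,R_q$, $K_1^*,\dots,K_q^*$, and $X^{-1}$.
\item If $\delta I\le\Psi\le\delta^{-1}I$, then $X^{\pm1}$, $A^{\pm1}$, and $K^{\pm1}$ are bounded on $\Dbar$ by a constant depending only on $\delta,q,\theta$.
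\end{enumerate}
\end{lemma}
\begin{proof}
For the identity in (a), substitute $A=K+\theta B$ in \eqref{quad2} and integrate. For the inequality, integrate $X\ge A^{-1}\Psi A^{-*}\ge A^{-1}ZA^{-*}$ and use $A(0)=I$.

Part (b) follows from \eqref{AX}, because the Taylor coefficients of $K^{-1}$ up to order $q$ are polynomials in $K_1,\dots,K_q$.

In (c), parts (a) and (b) bound $X^{\pm1}$, the $K_j$, and $A$. The inequality $A^{-1}\Psi A^{-*}\le X$ bounds $A^{-1}$ on $\Tbb$, hence on $\Dbar$. Finally, \eqref{sigma} with $L=X^{1/2}$ keeps $\|\sigma\|$ away from $1$, and $K=AL(I-\theta\sigma)L^{-1}$.
\end{proof}

In particular, if MA$(q)$ priors converge in norm to a prior and their admissible pairs converge in norm, then the limit pair is admissible.

\section{Existence for short moving averages}\label{SecShort}

We use Rosenblum's operator Fej\'er--Riesz theorem \cite{Ros}, \cite[Thm.~2.1]{DR} in its coercive form. Every MA$(q)$ prior $\Theta$ has a unique factorization $\Theta=AXA^*$ with $X\gg0$ and $A$ Schur of degree at most $q$, $A(0)=I$. Write $\Omega(\Theta):=X$. For $x\in H$,
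\[
\langle\Omega(\Theta)x,x\rangle=\min_y\int\langle\Theta y,y\rangle,
\]
where $y\in L^2(\Tbb;H)$ has mean $x$ and no positive frequencies. Indeed, $A^*y$ has mean $x$, and the minimum is attained at $y=A^{-*}x$. Thus $\Omega$ is monotone and positively homogeneous, fixes constants, and satisfies $\Omega(\Theta)\le\int\Theta$.

\begin{thm}\label{thm_short}
For separable data and any MA$(s)$ prior, in finite or infinite dimension, Problem~\ref{prob} has exactly one solution with $D(0)\gg0$.
\end{thm}
\begin{proof}
Take $q=s$. Then $B=\bar\theta_sA_s$ is constant, and the coefficient of $z^s$ in \eqref{quad} gives $A_sX=R_s$. So \eqref{quad} is equivalent to
\[
AXA^*=\Psi+\Gamma(X),\qquad \Gamma(X):=|\theta_s|^2R_sX^{-1}R_s^* .
\]
Admissible pairs therefore correspond bijectively to fixed points of $F(X):=\Omega(\Psi+\Gamma(X))$.

Let $\Psi\ge\delta I$. Choose $\ell>0$ such that $\Gamma(X)\le\ell\Psi$ whenever $X\ge\delta I$. The closed set $\{\delta I\le X\le(1+\ell)R_0\}$ is invariant under $F$ and contains every fixed point. In the manner of Thompson \cite{Tho}, let $d(X,Y)$ be the least $x\ge0$ with $X\le(1+x)Y$ and $Y\le(1+x)X$. For $X,Y$ in this set and $x=d(X,Y)$,
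\begin{align*}
\Psi+\Gamma(Y)&\le\Psi+(1+x)\Gamma(X)\\
&\le\Big(1+\frac{\ell x}{1+\ell}\Big)\big(\Psi+\Gamma(X)\big),
\end{align*}
and symmetrically. So $F$ contracts $d$ by the factor $\ell/(1+\ell)$. On our set, $d(X,Y)$ is comparable to $\|X-Y\|$. Hence an iterate of $F$ is a strict contraction in norm, and $F$ has exactly one fixed point.

For general $S$, the solutions are now $\varphi KL$ with $L$ invertible and $LSL^*=X$. Exactly one such $L$ is positive, namely $S^{-1/2}(S^{1/2}XS^{1/2})^{1/2}S^{-1/2}$.
\end{proof}

\section{Nonexistence of a solution}\label{SecNon}

Until the end of the proof of Theorem~\ref{thm_main}, assume $r<p$, that is, $s\ge2$. Put
\[
q:=s+1,\qquad t:=\bar\theta_s\ne0,\qquad \alpha:=\bar\theta_{s+1}/\bar\theta_s .
\]
For a polynomial $P$ of degree at most $q$,
\begin{equation}\label{Tform}
\Tc P=tP_s+\beta P_{s+1},\qquad \beta:=t(\alpha+z).
\end{equation}

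\subsection{A transfer operator and its powers}

Let $\Uc\cong H^q$ be the space of $H$-valued polynomials of degree at most $q$ that vanish at $0$, with the $L^2$ norm.

\begin{lemma}\label{lem_split}
Let $(A,X)$ be admissible, and let $f$ be an $H$-valued trigonometric polynomial of degree at most $q$. There is exactly one pair $(u,y)$, with $u\in\Uc$ and $y$ a trigonometric polynomial without positive frequencies, such that
\begin{equation}\label{split}
u+Ay-B[\theta y]_{\le0}=f .
\end{equation}
It has $y=[K^{-1}f]_{\le0}$.
\end{lemma}
\begin{proof}
We have $Ay-B[\theta y]_{\le0}=Ky+B[\theta y]_{>0}$. So the function $u$ defined by \eqref{split} has only positive frequencies if and only if $f-Ky$ does, or equivalently $K^{-1}f-y$ does. This determines $y$. By \eqref{split}, $u$ has no frequency above $q$.
\end{proof}

For $v\in\Uc$ put
\[
\Fc v:=\bar\beta\,\Tc v-z^{-q}v,
\]
and let $\Nc v$ be the component $u$ in \eqref{split} for $f=\Fc v$. We call $\Nc\colon\Uc\to\Uc$ the \emph{transfer operator} of the pair. By Lemma~\ref{lem_split}, it is a $q\times q$ operator matrix whose entries are noncommutative polynomials in $A_1,\dots,A_q$, depending only on $\theta$. In particular, $\Nc$ is continuous in $A$ and respects direct sums.

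The first ingredient is a two-channel problem whose only solution has a large gain.

\begin{lemma}\label{lem_seed}
For every $\lambda>0$ there is an MA$(q)$ prior $\Psi^\circ$ on $\Cbb^2$ that has exactly one admissible pair, and the transfer operator $\Nc^\circ$ of that pair has the eigenvalue $\lambda$.
\end{lemma}
\begin{proof}
Let $f_1,f_2$ be the standard basis, $\mu:=\lambda/|t|^2$, and $a:=z^s-\alpha z^{s-1}$. For small $\eta>0$ define
\[
U:=\begin{bmatrix}1&-\mu z/\eta\\0&1\end{bmatrix},\quad
V^\circ:=\begin{bmatrix}1&0\\ \eta a&1\end{bmatrix},\quad
\sigma^\circ:=t\eta f_2f_1^*,
\]
\[
A^\circ:=UV^\circ=\begin{bmatrix}1-\mu za&-\mu z/\eta\\ \eta a&1\end{bmatrix}.
\]
Then $\det A^\circ=1$ and $A^\circ(0)=I$. By \eqref{Tform}, $\Tc a=t$, $\Tc(za)=tz$, and $\Tc1=\Tc z=0$. Hence
\begin{equation}\label{Bcirc}
B^\circ:=\Tc A^\circ=U\sigma^\circ=A^\circ\sigma^\circ .
\end{equation}
Set $\Theta:=V^\circ V^{\circ*}-\sigma^\circ\sigma^{\circ*}$, so that $\|\Theta-I\|\le\kappa\eta$ for a constant $\kappa$. For small $\eta$,
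\[
\Psi^\circ:=U\Theta U^*=A^\circ A^{\circ*}-B^\circ B^{\circ*}
\]
is an MA$(q)$ prior, and $(A^\circ,I)$ is admissible for it.

\emph{Uniqueness.} Let $(A,X)$ be admissible for $\Psi^\circ$. Both $B$ and $B^\circ$ have degree at most $1<s$. The coefficients of $z^{s+1}$ and $z^s$ in \eqref{quad} therefore give
\[
A_{s+1}X=A^\circ_{s+1}=-\mu f_1f_1^*,\qquad
A_sX=A_s^\circ+\mu f_1g^*,
\]
where $g:=(A_1-A_1^\circ)f_1$. Since $Uf_1=f_1$, equations \eqref{Tform} and \eqref{Bcirc} yield $BX=U\Xi$ with $\Xi:=\sigma^\circ+t\mu f_1g^*$. The Schur polynomial $V:=U^{-1}A$ thus satisfies $V(0)=I$, $g=(V_1-V_1^\circ)f_1$, and
\begin{equation}\label{seedeq}
VXV^*=\Theta+\Gamma,\qquad \Gamma:=\Xi X^{-1}\Xi^* .
\end{equation}
Its degree is at most $s$, because $VX=(\Theta+\Gamma)V^{-*}$. The large entry of $U$ has disappeared from \eqref{seedeq}.

Monotonicity of $\Omega$ and the mean of \eqref{seedeq} give, respectively,
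\begin{gather*}
X\ge(1-\kappa\eta)I+\Gamma,\\
X+\sum_{k\ge1}V_kXV_k^*\le(1+\kappa\eta)I+\Gamma .
\end{gather*}
Keep $\mu$ fixed and let $\eta\to0$. These inequalities imply $V_k=O(\sqrt\eta)$ for $k\ge1$, then $\Xi=O(\sqrt\eta)$, and then $X=I+O(\eta)$. The estimates are uniform over all admissible pairs.

Now regard $VXV^*-\Theta-\Gamma$ as a smooth function of $(V_1,\dots,V_s,X)$ and $\eta$. At $V=X=I$, $\eta=0$, we have $\Xi=0$. The derivative in the first group of variables is therefore
\[
(\dot V,\dot X)\mapsto \dot X+\sum_{k=1}^s(\dot V_kz^k+\dot V_k^*z^{-k}).
\]
This is a real-linear isomorphism onto the Hermitian trigonometric polynomials of degree at most $s$. By the implicit function theorem, \eqref{seedeq} has only one solution in a fixed neighborhood of $(I,I)$ when $\eta$ is small. Hence $(V,X)=(V^\circ,I)$ for small $\eta$. Fix such an $\eta$.

\emph{The eigenvalue.} Multiplying \eqref{split} by $(A^\circ)^{-1}$ and using \eqref{Bcirc}, we find
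\[
\Nc^\circ v=A^\circ[(A^\circ)^{-1}\Fc v]_{>0}.
\]
Take $\xi:=[(\bar\alpha+\bar z)a]_{>0}$ and $v:=\xi A^\circ f_2\in\Uc$. Since $\xi_s=\bar\alpha$ and $\xi_{s-1}=1-|\alpha|^2$, we have $v\ne0$, $\Tc\xi=t\bar\alpha$, and $\Tc(z\xi)=t(1+\bar\alpha z)$. Therefore
\[
\Tc v=t\big(\bar\alpha A^\circ f_2-(\mu/\eta)f_1\big).
\]
As $(A^\circ)^{-1}f_1=f_1-\eta af_2$, the function $(A^\circ)^{-1}\Fc v$ equals
\[
|t|^2(\bar\alpha+\bar z)\big(\bar\alpha f_2-(\mu/\eta)f_1+\mu af_2\big)-z^{-q}\xi f_2 .
\]
Its part with positive frequencies is $\lambda\xi f_2$. Thus $\Nc^\circ v=\lambda v$.
\end{proof}

The second ingredient turns subexponential growth into polynomial growth. The tools are standard, and the point is the uniformity of the constants.

\begin{lemma}\label{lem_growth}
Given $d$ and $\ell$, there are constants $C,\nu$ with the following property. Let $M=M_0+M_1$ act on a Hilbert space, with $\|M_0\|\le1/8$, $\operatorname{rank}M_1\le d$, and $\|M_1\|\le\ell$. If $\limsup_n\|M^nv\|^{1/n}\le1$, then
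\[
\|M^nv\|\le C(n+1)^\nu\|v\|\quad\text{for all }n\ge0 .
\]
\end{lemma}
\begin{proof}
Let $\|v\|=1$. Factor $M_1=PQ$ through $\Cbb^d$, with $\|P\|\le1$ and $\|Q\|\le\ell$. The function $G(x):=(I-xM_0)^{-1}$ is holomorphic for $|x|<8$ and has norm at most $2$ for $|x|\le4$. Near $0$,
\[
(I-xM)^{-1}=G+xGP(I_d-xQGP)^{-1}QG .
\]
Put $\chi:=\det(I_d-xQGP)$ and $g(x):=\sum_nx^nM^nv$. By hypothesis, the series converges for $|x|<1$. By Cramer's rule, $\chi g$ extends holomorphically to $|x|<8$. Both $\chi$ and $\chi g$ are bounded on $|x|\le4$ by some $C_1=C_1(d,\ell)$.

Since $\chi(0)=1$, Jensen's formula shows that $\chi$ has at most $\nu:=\lceil\log C_1/\log(4/3)\rceil$ zeros $x_i$ in $|x|\le3$. Write $\chi=\chi_1\prod_i(1-x/x_i)$. Each linear factor has modulus at least $1/3$ on $|x|=4$, so $|\chi_1|\le C_2:=3^\nu C_1$ on $|x|\le4$. Harnack's inequality for $\log(C_2/|\chi_1|)$ on $|x|<3$ gives $|\chi_1|\ge1/C_2$ on $|x|\le1$. Consequently,
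\[
\|g(x)\|\le C_1C_2\prod_i\frac3{|x-x_i|},\qquad |x|<1 .
\]
For $n\ge2$, choose $\rho\in[1-1/n,1)$ at distance at least $1/(2n(\nu+1))$ from every $|x_i|$. Then $\rho^{-n}\le4$, and Cauchy's estimate on $|x|=\rho$ gives
\[
\|M^nv\|\le4C_1C_2\big(6n(\nu+1)\big)^\nu .
\]
The cases $n=0,1$ follow from $\|M\|\le\ell+1$.
\end{proof}

\subsection{Proof of nonexistence}

\begin{thm}\label{thm_main}
Let $\dim H=\infty$, and let the data be separable with $r<p$. There is an MA$(s+1)$ prior, pentadiagonal in an orthonormal basis of $H$, for which Problem~\ref{prob} has no solution.
\end{thm}
\begin{proof}
\emph{Step 1: the prior.} By Lemma~\ref{lem_bounds}(b), the transfer operator of any admissible pair is a fixed matrix of noncommutative polynomials in the $R_j$, the $K_j^*$, and $X^{-1}$. Let $\Lambda\ge2$ bound the norm of this matrix whenever all its arguments are operators of norm at most $2$. This constant depends only on $\theta$. Put $\tau:=1/(8\Lambda)$. Apply Lemma~\ref{lem_seed} with $\lambda:=2/\tau$, and let $v$ be an eigenvector of $\Nc^\circ$ for $\lambda$.

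Write $H=\Cbb^2\oplus\ell^2$. Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and let $\Pi$ be the projection onto $\ell^2$. Define a weighted shift on $\ell^2$ by
\[
We_{n-1}:=w_ne_n,\qquad w_n:=\tau\exp(\sqrt{n-1}-\sqrt n),\quad n\ge1 .
\]
Set $A^\infty:=I+z^qW$, $B^\infty:=\Tc A^\infty=\beta W$, and
\[
\Psi^\infty:=A^\infty A^{\infty*}-B^\infty B^{\infty*}.
\]
This function is tridiagonal. It satisfies $\|\Psi^\infty-I\|\le1/4$, because $\|W\|\le1/16$ and $|\beta|\le2$. Our prior is
\begin{equation}\label{prior}
\Psi_\eps:=(\Psi^\circ\oplus\Psi^\infty)+\eps\,(ve_0^*+e_0v^*).
\end{equation}
It has degree at most $q$ and is pentadiagonal in the basis $f_1,f_2,e_0,e_1,\dots$. For some $\delta>0$ and all small $\eps\ge0$,
\begin{equation}\label{order}
\delta I\oplus\tfrac12I\le\Psi_\eps\le\delta^{-1}I\oplus2I .
\end{equation}

We claim that there is no solution for any sufficiently small $\eps>0$. Otherwise, by Lemma~\ref{lem_red}, there are admissible pairs $(A,X)$ for a sequence of positive $\eps$ tending to $0$. Let $\Nc$ be their transfer operators. All constants below are independent of $\eps$ and of the pair.

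\emph{Step 2: $\tau\Nc$ is small up to bounded rank.} By \eqref{order} and Lemma~\ref{lem_bounds}(a), $X\ge\delta I\oplus\frac12I$ and
\[
\tfrac12\Pi K_j\Pi K_j^*\Pi\le\Pi K_jXK_j^*\Pi\le\Pi R_0\Pi\le2\Pi .
\]
So $\Pi R_j\Pi$, $\Pi K_j^*\Pi$, and $\Pi X^{-1}\Pi$ all have norm at most $2$. Each differs from the uncompressed operator by an operator of rank at most $4$ and of bounded norm. Substituting the compressions in the matrix of Step~1, we obtain
\[
\tau\Nc=M_0+M_1,\qquad\|M_0\|\le\tau\Lambda=1/8,
\]
where the rank and the norm of $M_1$ are bounded by constants.

\emph{Step 3: a recursion for the columns.} Define the functions
\[
u^{(n)}:=(A-A^\infty)e_n\in\Uc,\qquad y^{(n)}:=(XA^*-A^{\infty*})e_n .
\]
The second has no positive frequencies. Since $B^*=[\theta A^*]_{\le0}$, and likewise for $B^\infty$,
\[
XB^*e_n=B^{\infty*}e_n+[\theta y^{(n)}]_{\le0}.
\]
Apply \eqref{quad} to $e_n$ and subtract $\Psi^\infty e_n$. The result is
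\begin{multline}\label{column}
(A-A^\infty)A^{\infty*}e_n-(B-B^\infty)B^{\infty*}e_n\\
+Ay^{(n)}-B[\theta y^{(n)}]_{\le0}=
\begin{cases}\eps v,&n=0,\\0,&n\ge1.\end{cases}
\end{multline}
For $n=0$, the first line equals $u^{(0)}$, as $W^*e_0=0$. Lemma~\ref{lem_split} then gives $u^{(0)}=\eps v$ and $y^{(0)}=0$. For $n\ge1$,
\[
A^{\infty*}e_n=e_n+w_nz^{-q}e_{n-1},\qquad B^{\infty*}e_n=w_n\bar\beta e_{n-1},
\]
so the first line of \eqref{column} equals $u^{(n)}-w_n\Fc u^{(n-1)}$. By Lemma~\ref{lem_split} again,
\begin{equation}\label{rec}
u^{(n)}=w_n\Nc u^{(n-1)},\quad y^{(n)}=w_n[K^{-1}\Fc u^{(n-1)}]_{\le0}.
\end{equation}
Hence
\begin{equation}\label{orbit}
u^{(n)}=\eps\exp(-\sqrt n)\,(\tau\Nc)^nv .
\end{equation}

\emph{Step 4: every solution is nearly uncoupled.} The coefficients of $A$ are bounded operators, so the sequence $u^{(n)}$ is bounded. As $\eps>0$, \eqref{orbit} implies $\limsup_n\|(\tau\Nc)^nv\|^{1/n}\le1$. Step~2 and Lemma~\ref{lem_growth} improve this to
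\begin{equation}\label{poly}
\|(\tau\Nc)^nv\|\le C(n+1)^\nu,\qquad n\ge0,
\end{equation}
with $C,\nu$ independent of $\eps$. Insert \eqref{poly} into \eqref{orbit}, and use \eqref{rec} and Lemma~\ref{lem_bounds}(c). We get
\[
\sum_{n\ge0}\big(\|u^{(n)}\|^2+\|y^{(n)}\|^2\big)=O(\eps^2).
\]
Thus, coefficientwise and in operator norm,
\[
A\Pi=A^\infty\Pi+O(\eps),\qquad \Pi AX=A^\infty\Pi+O(\eps).
\]
The constant term of the second relation is $\Pi X=\Pi+O(\eps)$. It follows that $\Pi X^{-1}=\Pi+O(\eps)$, and then $\Pi A=A^\infty\Pi+O(\eps)$.

\emph{Step 5: contradiction.} Only the upper left $2\times2$ blocks of $A$ and $X$ remain, and these are bounded. Along a subsequence, $(A,X)$ therefore converges in norm to a pair $(A'\oplus A^\infty,X'\oplus I)$. This pair is admissible for $\Psi^\circ\oplus\Psi^\infty$, so $(A',X')$ is the unique admissible pair of Lemma~\ref{lem_seed}. For each fixed $n$, it follows that
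\[
(\tau\Nc)^nv\to(\tau\Nc^\circ)^nv=2^nv .
\]
Now \eqref{poly} gives $2^n\|v\|\le C(n+1)^\nu$ for every $n$, which is impossible.
\end{proof}

The condition $r<p$ can always be arranged by a change of the frequency variable.

\begin{thm}\label{thm_all}
Let $\dim H=\infty$ and $p\ge1$. For all separable data there is a rational pentadiagonal prior for which Problem~\ref{prob} has no solution.
\end{thm}
\begin{proof}
For $|b|<1$ let $\phi(z):=(z+b)/(1+\bar bz)$. Transform polynomials $P$ of degree at most $p$, densities $\Phi$, and priors $\Psi$ by
\begin{gather*}
\tilde P:=(1+\bar bz)^p\,P\circ\phi,\qquad \tilde\Psi:=|\phi'|\,\Psi\circ\phi,\\
\tilde\Phi:=|\phi'|\,|1+\bar bz|^{-2p}\,\Phi\circ\phi .
\end{gather*}
The first map is a linear bijection and preserves the Schur property in both directions. The second is a bijection of the rational pentadiagonal priors. Also, $\Phi=D^{-1}\Psi D^{-*}$ if and only if $\tilde\Phi=\tilde D^{-1}\tilde\Psi\tilde D^{-*}$.

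On scalar polynomials of degree at most $p$, put $\langle P,Q\rangle_c:=\int P\bar Q|\varphi|^{-2}$. The moment equations say that $\int P\bar Q\Phi=\langle P,Q\rangle_cI$ for all $P,Q$. Let $\tilde c_k$ be the moments of the transform of the density $|\varphi|^{-2}$. By a change of variable, $\int\tilde P\overline{\tilde Q}\tilde\Phi=\int P\bar Q\Phi$, and in particular $\langle\tilde P,\tilde Q\rangle_{\tilde c}=\langle P,Q\rangle_c$. So the problems for $(c,\Psi)$ and $(\tilde c,\tilde\Psi)$ are equivalent. By Theorem~\ref{thm_main}, it suffices to choose $b$ so that the maximum entropy polynomial of $\tilde c$ has degree less than $p$.

Since $\langle P,\varphi\rangle_c=P(0)/\varphi(0)$, the maximum entropy polynomial of any scalar data is a multiple of the reproducing kernel at $0$. Let $\pi_0,\dots,\pi_p$ be an orthonormal basis for $\langle\cdot,\cdot\rangle_c$. As $\tilde\pi_j(0)=\pi_j(b)$, the kernel at $0$ for $\tilde c$ is $\sum_j\overline{\pi_j(b)}\,\tilde\pi_j$. Its coefficient of $z^p$ is the conjugate of
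\[
\Delta(b):=\sum_j\pi_j(b)\pi_j^\sharp(b),\qquad \pi^\sharp(z):=z^p\overline{\pi(1/\bar z)}.
\]
The polynomial $\Delta$ equals $b^p\sum_j|\pi_j(b)|^2\ne0$ on $\Tbb$. By the argument principle it has $p\ge1$ zeros in the open disk, and any of them will do.
\end{proof}

\subsection{The special cases of whitening and ARMA modeling}

For white data we have $\varphi=1$ and $s=p+1$. Theorems~\ref{thm_short} and~\ref{thm_main} then give an exact threshold.

\begin{cor}
Let $\dim H=\infty$, $p\ge1$, $\Sigma_0=I$, and $\Sigma_1=\dots=\Sigma_p=0$. Problem~\ref{prob} is solvable for every MA$(q)$ prior if and only if $q\le p+1$.
\end{cor}

For instance, there is an MA$(3)$ process with countably many channels, and with bounded and coercive spectrum, whose consecutive samples cannot be made uncorrelated by any stable first-order autoregressive filter. Every finite set of its channels admits such a filter, by \cite{ZB}.

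In Georgiou's theorem \cite{Gthesis}, the order of the MA part does not exceed that of the autoregressive part. This restriction does not restore existence.

\begin{cor}
Let $\dim H=\infty$, $p\ge3$, and $0<\gamma<1$. Take $\Sigma_0=I$, $\Sigma_{p-1}=\gamma I$, and the other lags up to $p$ equal to zero. There is a Schur polynomial $N$ of degree at most $3$ such that no density $D^{-1}NN^*D^{-*}$, with $D$ Schur of degree at most $p$, has these moments.
\end{cor}
\begin{proof}
Since $2(p-1)>p$, we have $\varphi=(1-\gamma z^{p-1})/\sqrt{1-\gamma^2}$, and so $s=2$. Factor the MA$(3)$ prior of Theorem~\ref{thm_main} as $NN^*$.
\end{proof}

\section{Approximation by finitely many channels}\label{SecFin}

Fix an orthonormal basis of an infinite-dimensional $H$, and let $\Psi^{[m]}$ be the leading $m\times m$ block of $\Psi$. By \cite{ZB}, the problem for $\Psi^{[m]}$ with data $c_kI_m$ is solvable for every $m$. We now examine what remains of these solutions as $m\to\infty$.

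\begin{thm}\label{thm_sections}
Let $\Psi$ be an MA$(q)$ prior, and take the data $c_kI$ on every space involved.
\begin{enumerate}[(a)]
\item If $R_1,\dots,R_q$ are compact, Problem~\ref{prob} has a solution.
\item There is always an MA$(q)$ prior $\Psi'$ on another Hilbert space such that Problem~\ref{prob} has a solution for $\Psi\oplus\Psi'$.
\item Suppose that $\Psi$ admits no solution, as in Theorem~\ref{thm_main}. Let $(\omega_n)_{n\ge0}$ be nonnegative and square-summable. For all large $m$, every solution $D$ for $\Psi^{[m]}$ has a coefficient entry with $|[D_k]_{ij}|>\omega_{|i-j|}$.
\end{enumerate}
\end{thm}
\begin{proof}
Put $\Psi^{(m)}:=\Psi^{[m]}\oplus I$ on $H$. These priors have common upper and lower bounds. Their coefficients $R_k^{(m)}$ converge strongly to $R_k$, together with their adjoints. A solution $D$ for $\Psi^{[m]}$ gives the solution $D^{(m)}:=D\oplus\varphi I$ for $\Psi^{(m)}$. It therefore gives an admissible pair, to which Lemma~\ref{lem_bounds}(c) applies uniformly in $m$.

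(a) Replacing $\Psi$ by $R_0^{-1/2}\Psi R_0^{-1/2}$ and $D$ by $R_0^{-1/2}D$, assume $R_0=I$. Then $R_k^{(m)}\to R_k$ in norm. Let $(A,X)$ be the $m$-th pair. By \eqref{AX}, for $i,j\ge1$,
\[
A_iXA_j^*=\sum_{k,l=1}^qR_kY_{kl}R_l^*+o(1),
\]
where the operators $Y_{kl}$ depend on $i,j,m$ and are uniformly bounded. The map $Y\mapsto R_kYR_l^*$ is a norm limit of finite-rank maps. So all these products converge in norm along a subsequence. Since $\theta(0)=0$, the coefficient of $z^k$ in \eqref{quad} expresses $A_kX-R_k^{(m)}$ as a fixed linear combination of them, for $0\le k\le q$. Hence $X$ and $A$ converge in norm, and the limit is admissible for $\Psi$.

(b) The sequences of priors and pairs define a prior $\hat\Psi$ and a pair $(\hat A,\hat X)$ on an ultrapower of $H$. Equation \eqref{quad} and the uniform bounds on the inverses pass to the ultrapower, so this pair is admissible. By the strong convergence above, $H$ reduces $\hat\Psi$, and $\hat\Psi|_H=\Psi$. Restrict everything to the smallest closed subspace that contains $H$ and reduces all the coefficients. This subspace is separable.

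(c) Suppose that $|[D_k]_{ij}|\le\omega_{|i-j|}$ for all $i,j,k$, for solutions with arbitrarily large $m$. After enlarging $\omega_0$, the same holds for $D^{(m)}$. Along a subsequence all entries converge. By dominated convergence, all rows and columns then converge in $\ell^2$. By Lemmas~\ref{lem_red} and~\ref{lem_bounds}, $D^{(m)}$ and its inverse are uniformly bounded on $\Dbar$. So $D^{(m)}$ converges strongly, together with its adjoint, to a Schur polynomial, and the inverses converge in the same sense. Dominated convergence in \eqref{moments} shows that the limit is a solution for $\Psi$, a contradiction.
\end{proof}

\section{Concluding remarks}

The existence theorem of \cite{ZB} depends on the number of channels being finite. For separable data and MA priors, its a priori bounds survive in Hilbert space, but its conclusion can fail. An unsolvable problem of this kind even becomes solvable when suitable channels, uncorrelated with the given ones, are adjoined.

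Two questions remain open. First, when $r=p$, our counterexample is rational, and we do not know whether an MA counterexample exists or what its least order would be. In particular, we have not decided the ARMA$(2,2)$ case. Second, we have not treated nonseparable data. It would be especially interesting to know whether the theorem of \cite{FPZ} for scalar priors holds for arbitrary operator data.

\end{document}
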